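# On Multiple-Instance Active Learning of Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multiple-instance active learning the learner sees unlabeled bags of $r$ points in $\mathbf R^d$, and pays to find out whether a bag meets the target halfspace. Hypothesis finding is NP-complete for every fixed $r\ge3$. Diochnos, Sloan and Turán asked whether an efficient learner can nevertheless make the error decrease exponentially in the number of labels. We show that it can for fixed $r$ and smooth bag distributions. Smoothness here means fixed bounds on the Fisher information and the tails, and a fixed lower bound on the density at the decision boundary. The distribution is unknown, and the instances of a bag may be dependent. The algorithm runs in polynomial time and reaches error $\varepsilon$ with $d\log_2(1/\varepsilon)+O(d\log(d\log(1/\varepsilon)))$ labels, while every algorithm needs $d\log_2(1/\varepsilon)-O(d)$. If the bag size and the smoothness bounds grow, then the same leading term is attained in polynomial time whenever passive learning is possible in polynomial time. This includes smooth bags of independent instances.

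## 1 Introduction

In multiple-instance learning, which goes back to Dietterich *et al.* [10], labels are attached to bags of instances. The label of a bag tells whether one of its instances is positive, but not which one. Settles *et al.* [22] combined this setting with active learning. We consider the version formulated by Diochnos, Sloan and Turán [11]: random bags arrive without labels, and the learner is charged for each bag label that it requests.

For single instances, active learning of halfspaces can reduce the error exponentially fast. Efficient algorithms were given, among others, by Dasgupta *et al.* [7] for the uniform distribution on the sphere and by Balcan and Long [2] for log-concave distributions. Hanneke [16] and Friedman [14] proved exponential rates over smooth distributions for the mellow algorithm of Cohn *et al.* [6]. See Sharma [23] for a recent comparison of pools of single instances with membership queries.

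It is observed in [11] that the results on the mellow algorithm extend to bags. That algorithm, however, has to decide whether labeled bags are consistent with a halfspace, and [11] shows that this is NP-complete for every fixed bag size $r\ge 3$. The paper ends by asking whether some efficient algorithm achieves an exponential rate. The efficient learner of Blum and Kalai [5] does not answer the question. It is passive, its sample size is polynomial in $1/\varepsilon$, and it needs the instances of a bag to be independent. We know of no earlier efficient algorithm with an exponential rate for bags, even in the independent case.

In this paper we give a positive answer and determine the best exponent. A running time bound requires a quantitative notion of smoothness, which [11] leaves unspecified. Ours has one parameter $\Lambda$, which bounds the Fisher information and the tails in every direction, and also the reciprocal of the density at the decision boundary. For fixed $r$ and $\Lambda$ we find a halfspace of error $\varepsilon$ in time polynomial in $d$ and $1/\varepsilon$, using
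$$d\log_2\frac1\varepsilon+O\Big(d\log\Big(d\log\frac1\varepsilon\Big)\Big)$$
labels, and never more than $O(d\log(1/\varepsilon))$ (Theorem 8). The algorithm does not know the distribution, and it assumes neither independence nor log-concavity. Even without time restrictions, $d\log_2(1/\varepsilon)-O(d)$ labels are necessary (Theorem 4). Thus the optimal error after $m$ labels is $2^{-m/d}$ up to a factor polynomial in $d$ and $m$, and it can be reached efficiently. The known bound for the mellow algorithm has the disagreement coefficient as an additional factor in the number of labels.

Our label bound is polynomial in $r$ and $\Lambda$, but the exponent of the running time depends on them. This is due to one step, which uses only unlabeled bags. That step can be omitted if the gradient of the log-density is known, and it can be replaced by one call to any passive learner (Theorem 9). So for smooth distributions, the optimal rate is efficiently achievable exactly when efficient learning is possible at all. For independent instances we also give a result without smoothness, assuming that negative bags are not too rare (Theorem 10).

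The algorithm has three stages, each with a known ancestor. The first is the average derivative method of Härdle and Stoker [17]. The score function is fitted to unlabeled data as in Hyvärinen [18] and Janzamin *et al.* [19], and the analysis uses polynomial approximation as in Kalai *et al.* [20]. The second is an active perceptron in the spirit of [7], in which a bag is represented by its highest instance, as in the heuristic of Andrews *et al.* [1]. The third halves the volume of the version space, following Freund *et al.* [13], Bertsimas and Vempala [3] and Gonen *et al.* [15].

Two observations make these methods work for bags. First, translating a whole bag changes its height over the target linearly, however the instances depend on each other. Second, the learner can wait for bags whose highest instance is the same for all remaining hypotheses. The label of such a bag is a single linear constraint, so the NP-complete problem never has to be solved.

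## 2 Preliminaries

An $r$-bag is a tuple $B=(x_1,\dots,x_r)\in\mathbf R^{dr}$. The target is the halfspace $w\cdot x\ge t$, where $\|w\|=1$. Put
$$f(B)=\max_j w\cdot x_j-t .$$
The label $y(B)$ is $1$ if $f(B)\ge0$, and $-1$ otherwise. An active learner draws independent bags from a distribution, and may request the label of any bag it has drawn. The error of a hypothesis is the probability that it mislabels a random bag. Running times include the drawing of unlabeled bags. We ignore questions of numerical precision. Logarithms are to base 2, and $0<\varepsilon\le1/4$.

Let $\Lambda\ge2$. A distribution of bags is *$\Lambda$-smooth* if it has a continuously differentiable density $p$ such that, for every unit vector $v\in\mathbf R^{dr}$,
$$\mathbf E\,\big(v\cdot\nabla\ln p(B)\big)^2\le\Lambda^2\qquad\text{and}\qquad \mathbf E\,e^{|v\cdot B|/\Lambda}\le2 .$$
In particular $\mathbf E|v\cdot B|\le\Lambda$. By Lemma 1 below, $f(B)$ then has a continuous density. Let $\rho_0$ be its value at $0$. The target is *$\Lambda$-exposed* if $\rho_0\ge1/\Lambda$. Some condition of this kind is needed even for single Gaussian instances, when the pool has polynomial size [8].

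For example, start with instances that satisfy the tail condition and depend on each other in any way. Add independent Gaussian noise of fixed variance to every coordinate. The result is $\Lambda$-smooth, and every halfspace with bounded threshold is $\Lambda$-exposed, for some $\Lambda$ that does not depend on $d$.

Except in Theorem 10, the distribution is $\Lambda$-smooth, the target is $\Lambda$-exposed, and the learner is given $\Lambda$. Put $L=r\Lambda$. We write $X\lesssim Y$ if $X\le L^{C}Y$ for an absolute constant $C$.

We use the following fact about sampling [12]. Suppose that a polytope in $\mathbf R^d$ is given by $n$ inequalities, lies in a unit cube and contains a cube of side $\ell$. Then one can sample from it, within variation distance $\delta$ of uniform, in time polynomial in $d$, $n$, $\log(1/\ell)$ and $1/\delta$.

When an algorithm waits for a bag with some property, we bound the expected waiting time. Stopping the algorithm after a large multiple of the total bound adds an arbitrarily small constant to its failure probability.

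## 3 The number of labels needed for smooth bags

We first describe the bags that lie close to the boundary of a hypothesis. This gives the lower bound, and it is also the main tool for the algorithm.

### 3.1 Bags near the boundary

**Lemma 1.** *Let $v\in\mathbf R^{dr}$ with $0<\|v\|\le\sqrt r$. Let $F$ be a measurable function such that $F(B+sv)=F(B)+s$ for all $B$ and $s$, and let $A$ be an event that is unchanged by shifts along $v$. Then the measure $\Pr[F\in\cdot\ \text{ and } A]$ has a density $\rho$ with*
$$\rho(s)\le L\sqrt{\Pr A},\qquad |\rho(s)-\rho(s')|\le L^{3/2}\sqrt{|s-s'|}.$$

*Proof.* By Fubini's theorem a density is
$$\rho(s)=\|v\|\int_{A\cap v^\perp}p\big(B_0+(s-F(B_0))v\big)\,dB_0 .$$
For $s<s'$ let $A'=A\cap\{s\le F\le s'\}$. Integrating the derivative of $p$ along $v$ and using the Cauchy–Schwarz inequality, we get
$$|\rho(s)-\rho(s')|\le\int_{A'}|v\cdot\nabla p|\le L\sqrt{\Pr A'}.$$
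As $\rho$ is integrable, its infimum is $0$, and the first bound follows. It implies $\Pr A'\le L|s-s'|$, which gives the second. □

In particular, every linear form of $B$ with norm at least 1 has density at most $L$. Put $b=L^{-5}/192$. The densities in Lemma 1 vary by at most $1/(8L)$ over any interval of length $3b$. Taking $v=(w,\dots,w)$, we see that $f$ has density at least $1/(2L)$ on $[-b,b]$. Hence $b|t|/L\le\mathbf E|f+t|\le L$, and so $|t|\lesssim1$.

We now introduce coordinates for the halfspaces near the target. Choose a unit vector $e$ with $e\cdot w\ge1/2$, and rotate $\mathbf R^d$ so that $e$ is the first basis vector. For an instance $x$, let $x^1$ be its first coordinate, and let $\tilde x$ be obtained by replacing that coordinate with 1.

The *height* of $x$ under $a\in\mathbf R^d$ is $x^1-a\cdot\tilde x$. We identify $a$ with the halfspace of instances of nonnegative height, and put
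$$F_a(B)=\max_j\,(x_j^1-a\cdot\tilde x_j).$$
The target is $a^*=(t,-w_2,\dots,-w_d)/w_1$. Since $F_{a^*}=f/w_1$, the density of $F_{a^*}$ at 0 is at least $1/(2L)$.

Call a function *sliding*, and an event *invariant*, if it satisfies the condition of Lemma 1 for $v=(e,\dots,e)$. Every $F_a$ is sliding. An event is invariant if it depends only on the vectors $\tilde x_j$ and on differences of heights. The next lemma says that an unlikely invariant event stays unlikely in a band around the boundary, however thin the band is.

**Lemma 2.** *Let $c_0=b^2/(32L)$, and let $F$ be sliding with $\mathbf E|F-F_{a^*}|\le c_0$. Then $F$ has density at least $1/(8L)$ on $[-b,b]$. Consequently, for $0<\sigma\le b$ and every invariant event $A$,*
$$\Pr[\,|F|\le\sigma\,]\ge\frac{\sigma}{4L},\qquad \Pr\big[A\ \big|\ |F|\le\sigma\big]\le8L^2\sqrt{\Pr A}.$$

*Proof.* The density of $F_{a^*}$ is at least $3/(8L)$ on $[-b,b]$. By Markov's inequality,
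$$\Pr[\,|F|\le5b/4\,]\ge\frac{3b}{4L}-\frac{4c_0}{b}=\frac{5b}{8L}.$$
So the density of $F$ is at least $1/(4L)$ at some point of $[-5b/4,5b/4]$, and therefore at least $1/(8L)$ on the whole interval. Finally, Lemma 1 gives $\Pr[A\text{ and }|F|\le\sigma]\le2\sigma L\sqrt{\Pr A}$. □

For a unit vector $u\in\mathbf R^d$ let $M_u=\max_j|u\cdot\tilde x_j|$. Let $G_a$ be the smallest distance between the heights of two instances of the bag under $a$, with $G_a=\infty$ if $r=1$. For every $s>0$,
$$\Pr[M_u\ge 1+s]\le2re^{-s/L},\qquad \Pr[\,|u\cdot\tilde x_j|\le s\,]\le2L\sqrt s,\qquad \Pr[G_a\le s]\le r^2Ls. \tag{1}$$
The first bound follows from the tail condition. The third holds because a difference of heights is a linear form of norm at least 1.

For the second we may assume $s\le1/4$. Write $u\cdot\tilde x_j=u_1+u'\cdot x_j'$, where the prime deletes the first coordinate. If $\|u'\|\ge\sqrt s$, this has density at most $L/\sqrt s$. Otherwise $|u_1|\ge3/4$, so the event requires $|u'\cdot x'_j|\ge1/2$, and Markov's inequality applies.

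If $a=a^*+\Delta u$, then $|F_a-F_{a^*}|\le|\Delta|M_u$. So Lemma 2 applies to $F_a$ whenever $\|a-a^*\|\le L^{-C}$, for a suitable absolute constant $C$.

**Lemma 3.** *Let $a\in\mathbf R^d$.*

*(a) The error of $a$ is $\lesssim\|a-a^*\|$.*

*(b) For every unit vector $u$ and every $s>0$ there is an invariant event $A(a,u,s)$ of probability $\lesssim\sqrt s$, outside of which the highest instance $x$ under $a$ satisfies*
$$|u\cdot\tilde x|>s\qquad\text{and}\qquad F_{a-\Delta u}=F_a+\Delta\,u\cdot\tilde x\quad\text{for all }|\Delta|\le s .$$

*Proof.* (a) Write $a=a^*+\Delta u$ with $\Delta\ge0$. A mislabeled bag has $|F_{a^*}|\le\Delta M_u$. Apply Lemma 1 to the invariant events $k-1\le M_u<k$. By (1), the error is at most
$$\sum_{k\ge1}2k\Delta L\sqrt{\Pr[M_u\ge k-1]}\lesssim\Delta.$$

(b) Let $A(a,u,s)$ be the event that $\min_j|u\cdot\tilde x_j|\le s$, or $M_u\ge1/\sqrt s$, or $G_a\le2\sqrt s$. Its probability is $\lesssim\sqrt s$ by (1). Outside it, passing from $a$ to $a-\Delta u$ changes each height by less than $\sqrt s$, so $x$ remains the highest instance. □

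### 3.2 A lower bound

The following bound holds for every smooth distribution. It combines Lemma 3 with the packing argument of Kulkarni *et al.* [21].

**Theorem 4.** *Fix a $\Lambda$-smooth distribution for which some halfspace is $\Lambda$-exposed. Suppose that a learner requests at most $m$ labels, and reaches error $\varepsilon$ with probability at least $1/2$ for every $8r\Lambda$-exposed target. Then*
$$m\ge d\log(1/\varepsilon)-O(d\log(r\Lambda)).$$
*This holds even if the learner knows the distribution and has unlimited time.*

*Proof.* Let $a^*$ be a $\Lambda$-exposed halfspace, with $e=w$. By Lemmas 2 and 3 we can choose $s=L^{-O(1)}$ and then $\alpha=L^{-O(1)}$, with $\alpha\le s\le b$, so that the following holds. For every $a$ in the ball $U$ of radius $\alpha$ around $a^*$, Lemma 2 applies to $F_a$, and every $A(a,u,s)$ has conditional probability at most $1/2$ in each band $|F_a|\le\sigma$ with $\sigma\le b$.

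All halfspaces in $U$ are $8L$-exposed. Indeed, $F_a$ has density at least $1/(8L)$ at 0, and normalizing the weight vector can only increase this density.

Write two distinct points of $U$ as $a\pm\Delta u$, where $0<\Delta\le s$. They give opposite labels to every bag outside $A(a,u,s)$ with $|F_a|\le s\Delta$. So they disagree with probability at least $s\Delta/(8L)$. By comparing volumes, $U$ contains $n\ge(\alpha s/(32L\varepsilon))^d$ points at mutual distances greater than $32L\varepsilon/s$. No hypothesis has error at most $\varepsilon$ for two of them.

Fix the unlabeled bags and the random choices of the learner. It then has at most $2^m$ possible outputs, so it succeeds for at most $2^m$ of these targets. Averaging gives $2^m\ge n/2$. □

## 4 An efficient algorithm

The first stage comes within distance $L^{-O(1)}$ of the target, and the second within $(dL)^{-O(1)}$. The third stage obtains almost one bit from each label. It is essential that the accuracy required of the first stage does not depend on $d$.

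### 4.1 Finding a rough halfspace

For $u\in\mathbf R^d$ write $B+u=(x_1+u,\dots,x_r+u)$. The *score* of a bag is
$$S(B)=\sum_{j=1}^r\nabla_{x_j}\ln p(B)\in\mathbf R^d .$$
We write $\|\cdot\|_k$ for the $L^k$ norm of a random variable. By smoothness, $\|u\cdot S\|_2\le L$ for every unit vector $u$. Since $\nabla p$ is integrable, for bounded $g$ we may differentiate $\mathbf E\,g(B+su)=\int g(B)p(B-su)\,dB$ under the integral. This gives
$$\frac{d}{ds}\,\mathbf E\,g(B+su)=-\mathbf E\big[g(B+su)\,u\cdot S(B)\big]. \tag{2}$$
Take $g=y$ and $s=0$. As $f(B+su)=f(B)+s\,w\cdot u$, the left side is $2\rho_0\,w\cdot u$. Hence
$$\mathbf E[yS]=-2\rho_0\,w. \tag{3}$$

The score may be a complicated function, and we do not try to approximate it. It is enough to find a function that has nearly the same correlation with $y$. This can be done without labels.

**Lemma 5.** *Let $C$ be a constant. With probability $0.98$, a pair $(w_0,t_0)$ with $\|w_0\|=1$ and within distance $L^{-C}$ of $(w,t)$ can be found using $L^{O(1)}d$ labels. The running time is at most $(2d)^\kappa$, where $\kappa$ depends only on $r$, $\Lambda$ and $C$.*

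*Proof.* Let $\gamma=L^{-C'}$, where $C'$ is large compared with $C$.

We first approximate the label by a polynomial. The variable $z_j=w\cdot x_j-t$ has density at most $L$, and $\mathbf Ee^{|z_j|/L}\le2e^{|t|/L}$. So for every $g\ge0$ the Cauchy–Schwarz inequality gives
$$\big(\mathbf E\,g(z_j)\big)^2\le2Le^{|t|/L}\int g(z)^2e^{-|z|/L}\,dz .$$
Polynomials are dense in the space $L^{4r}$ of the measure $e^{-|z|/L}dz$, as they are for every finite measure with a finite exponential moment. Recall that $|t|\lesssim1$. It follows that there is a univariate polynomial $P$, depending only on $r$, $\Lambda$ and $\gamma$, such that
$$\|P(z_j)-\mathbf 1[z_j<0]\|_{2r}\le\gamma/(4r)\quad\text{for all } j.$$
Put $P^*=1-2\prod_jP(z_j)$. Expanding the product and using Hölder's inequality, we get
$$\|y-P^*\|_2\le2\big((1+\gamma/(4r))^r-1\big)\le\gamma .$$
Let $k$ be the degree of $P^*$, and let $\phi(B)$ be the vector of all monomials of degree at most $k$. Then $P^*=\beta^*\cdot\phi$ with $\|\beta^*\|\le K=O(d^{k/2})$. Both $k$ and the implied constant depend only on $r$, $\Lambda$ and $\gamma$.

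Next we define the substitute for the score. Put
$$\Gamma=\mathbf E[\phi\phi^T],\qquad J=\mathbf E[\phi S^T],\qquad \lambda=(\gamma/K)^2,\qquad \hat S=J^T(\Gamma+\lambda I)^{-1}\phi .$$
For a unit vector $u$ we have $u\cdot\hat S=\beta\cdot\phi$, where $(\Gamma+\lambda I)\beta=Ju$. Therefore, for every vector $\beta'$,
$$\mathbf E\big[(\beta'\cdot\phi)\;u\cdot(S-\hat S)\big]=\lambda\,\beta'\cdot\beta .$$
Taking $\beta'=\beta$ gives $\|u\cdot\hat S\|_2^2+\lambda\|\beta\|^2\le L\|u\cdot\hat S\|_2$. Hence $\|u\cdot\hat S\|_2\le L$ and $\sqrt\lambda\,\|\beta\|\le L$. Taking $\beta'=\beta^*$ now gives
$$\big|\mathbf E[y\;u\cdot(S-\hat S)]\big|\le2L\|y-P^*\|_2+\lambda K\|\beta\|\le3L\gamma .$$
By (3), $\|\mathbf E[y\hat S]+2\rho_0w\|\le3L\gamma$.

Integration by parts shows that the $i$th column of $J$ is $-\mathbf E[\partial_i\phi]$, where $\partial_i$ is the derivative under translation of the bag by the $i$th unit vector. This is valid because $\phi p$ and $\partial_i(\phi p)$ are integrable. So the entries of $\Gamma$ and $J$ are expectations of known polynomials, whose variances are bounded in terms of $k$ and $L$. The dimensions of the matrices, and $1/\lambda$, are polynomial in $d$. By Chebyshev's inequality, empirical averages over $(2d)^{\kappa'}$ unlabeled bags give, with probability $0.999$, a function $S'$ with $\mathbf E\|S'-\hat S\|^2\le\gamma^2$. Here $\kappa'$ depends only on $r$, $\Lambda$ and $\gamma$.

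Now request the labels of $\lceil d/\gamma^2\rceil$ new bags and average $-yS'$ over them. As $\mathbf E\|S'\|^2\le4dL^2$, the average is within $O(L\gamma)$ of $2\rho_0w$ with probability $0.999$. Its normalization $w_0$ satisfies $\|w_0-w\|\lesssim\gamma$.

It remains to find the threshold. Put $Z=\max_jw\cdot x_j$ and $Z_0=\max_jw_0\cdot x_j$. Request the labels of $\lceil1/\gamma\rceil$ new bags. Choose $t_0$ so that the number of these bags with $Z_0\ge t_0$ equals the number of positive ones. By uniform convergence of empirical distribution functions, with probability $0.999$,
$$|\Pr[Z_0\ge t_0]-\Pr[Z\ge t]|=O(\sqrt\gamma).$$
Since $\mathbf E|Z-Z_0|\lesssim\gamma$ and $Z$ has density at most $L$, we also have
$$|\Pr[Z_0\ge t_0]-\Pr[Z\ge t_0]|\le\Pr[\,|Z-Z_0|>\sqrt\gamma\,]+2L\sqrt\gamma\lesssim\sqrt\gamma .$$
So $Z$ lies between $t$ and $t_0$ with probability $\lesssim\sqrt\gamma$. The density of $Z$ is at least $1/(2L)$ on $[t-b,t+b]$. For large $C'$ this implies $|t_0-t|\lesssim\sqrt\gamma$, and the lemma follows. □

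From now on we use the coordinates of Section 3.1 with $e=w_0$. As $|t|\lesssim1$, the point $(t_0,0,\dots,0)$ is at distance $\lesssim\|(w_0,t_0)-(w,t)\|$ from $a^*$.

### 4.2 Perceptron steps

**Lemma 6.** *There is $\alpha_0=L^{-O(1)}$ with the following property. Let $(dL)^{-O(1)}\le\alpha_1\le\alpha_0$. Given a point within distance $\alpha_0$ of $a^*$, a point within distance $\alpha_1$ can be found with probability $0.98$, using $L^{O(1)}d\log(1/\alpha_1)$ labels and time polynomial in $d$ and $L$.*

*Proof.* We maintain a point $a$ and a number $\alpha\le\alpha_0$ such that $\Delta=\|a-a^*\|\le\alpha$. In each round we wait for $N$ bags with $|F_a|\le\alpha^2$ and request their labels. For each bag we form $\xi=y\tilde x$, where $x$ is its highest instance under $a$. By Lemma 2 the expected wait for one bag is at most $4L/\alpha^2$. Below, probabilities and expectations are conditional on the band.

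By (1) and Lemma 2, $M_u$ still has exponential tails. Thus $\mathbf E(u\cdot\xi)^4\lesssim1$ for every unit vector $u$. For the same reasons there is $c=L^{-O(1)}\le1$ such that $\min_j|u\cdot\tilde x_j|\ge4c$ with probability at least $1/2$. Thus $\mathbf E|u\cdot\tilde x|\ge2c$. Neither bound depends on $\alpha$.

Suppose that $\Delta\ge\alpha/2$, and let $u=(a-a^*)/\Delta$. Outside the event $A(a,u,2\alpha)$ of Lemma 3 we have
$$F_{a^*}=F_a+\Delta\,u\cdot\tilde x\qquad\text{and}\qquad\Delta|u\cdot\tilde x|>\alpha^2\ge|F_a| .$$
So $u\cdot\xi=|u\cdot\tilde x|$ there. The exceptional event has probability $\lesssim\alpha^{1/4}$. By the Cauchy–Schwarz inequality,
$$\mathbf E\,u\cdot\xi\ge2c-L^{O(1)}\alpha^{1/8}\ge c,$$
provided that $\alpha_0$ is small enough.

Let $\bar\xi$ be the average of the $N$ vectors, and let $\zeta,\zeta'$ be independent copies of $\xi-\mathbf E\xi$. The moment bound gives
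$$\mathbf E\|\zeta\|^2\lesssim d,\qquad\mathbf E\|\zeta\|^4\lesssim d^2,\qquad\mathbf E(\zeta\cdot\zeta')^2\lesssim d.$$
Expanding the square shows that, for $N\ge d$, the variable $\|\bar\xi-\mathbf E\xi\|^2$ has mean $\lesssim d/N$ and variance $\lesssim d/N^2$. Take $N=L^{C}d$ with $C$ large. Then $\|\bar\xi-\mathbf E\xi\|\le c/2$, except with probability $\lesssim1/N$. In that case $\|\bar\xi\|\le K$ for some known $K=L^{O(1)}\ge1$.

Replace $a$ by $a-\eta\bar\xi$, where $\eta=c\alpha/(4K^2)$. If $\Delta\ge\alpha/2$, the new squared distance to $a^*$ is at most
$$\Delta^2-\eta c\Delta+\eta^2K^2\le\Big(1-\frac{c^2}{16K^2}\Big)\alpha^2 .$$
If $\Delta<\alpha/2$, the new distance is at most $3\alpha/4$, and the same bound holds. Replace $\alpha^2$ by this bound.

After $L^{O(1)}\log(1/\alpha_1)$ rounds we have $\alpha\le\alpha_1$. The number of rounds is $\lesssim d$, so for large $C$ the total failure probability is at most $0.01$. □

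### 4.3 Halving the version space

A version space of small volume may still be long and thin. The last stage avoids this because its cuts are slightly random. They miss a small cube around the target, so the volume cannot be halved indefinitely. On the other hand, halving continues for as long as the diameter is large.

**Lemma 7.** *There is $\alpha_1=(dL)^{-O(1)}$ with the following property. Given a point $a_1$ within distance $\alpha_1$ of $a^*$, a halfspace of error at most $\varepsilon$ can be found with probability $0.98$, using*
$$d\log(1/\varepsilon)+O\big(d\log(dL\log(1/\varepsilon))\big)$$
*labels and time $\mathrm{poly}(d,L,\log(1/\varepsilon))/\varepsilon$.*

*Proof.* For a constant $C$, to be chosen after $\alpha_1$, put
$$T=(dL\log(1/\varepsilon))^C,\qquad\sigma=\varepsilon/T^3,\qquad m=\lceil d\log(T^5/\varepsilon)\rceil+2 .$$
By taking $C$ large we can make $T$ exceed any fixed power of $dLm$.

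Let $V_0=a_1+[-2\alpha_1,2\alpha_1]^d$, where $\alpha_1\le1/4$. Put $R(B)=\max_j\|\tilde x_j\|_{\ell_1}$, and call a bag *clean* if $G_{a_1}>4\alpha_1R$. Starting with $V=V_0$, the algorithm repeats the following steps $m$ times and then outputs a point of $V$.

1. Draw $\mathrm{poly}(d,m)$ nearly uniform points from $V$. For any $\tilde x$, let $\mu(\tilde x)$ be the median of $a\cdot\tilde x$ over these points $a$. Put $F(B)=\max_j\,(x_j^1-\mu(\tilde x_j))$.
2. Wait for a clean bag with $|F(B)|\le\sigma$, and request its label $y$. Let $x$ be its highest instance under $a_1$.
3. Replace $V$ by $\{a\in V: y\,(x^1-a\cdot\tilde x)\ge0\}$.

Both $\mu(\tilde x_j)$ and $a\cdot\tilde x_j$, for any $a\in V_0$, are within $2\alpha_1R$ of $a_1\cdot\tilde x_j$. So in a clean bag the same instance $x$ attains the maximum in $F_{a_1}$, in $F$ and in $F_{a^*}$. In particular $y$ is the label of $x$, and $a^*$ is never removed from $V$.

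The function $F$ is sliding, and $\mathbf E|F-F_{a^*}|\le4\alpha_1\mathbf ER\lesssim d\alpha_1$. Being clean is an invariant event. By (1) it fails with probability at most
$$\Pr[R>1/\sqrt{\alpha_1}]+\Pr[G_{a_1}\le4\sqrt{\alpha_1}]\lesssim d\sqrt{\alpha_1}.$$
Choose $\alpha_1=(dL)^{-O(1)}$ so small that Lemma 2 applies to $F$, and that a bag in the band is clean with probability at least $1/2$. Then step 2 accepts a bag with probability at least $\sigma/(8L)$. The accepted bag belongs to any given invariant event $A$ with probability at most $16L^2\sqrt{\Pr A}$.

At the start of a round, let $u$ be the direction of a diameter of $V$. Call the round *good* if the following hold.

- (i) The points of step 1 estimate the relative volume in $V$ of every halfspace to within $1/(4m)$.
- (ii) The accepted bag has $R\le T$ and $\min_j|u\cdot\tilde x_j|\ge1/T$.
- (iii) The accepted bag has $|F_{a^*}|\ge\sigma/T$.

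While all rounds are good, $V$ contains the cube
$$W=a^*+[-\varepsilon/T^5,\ \varepsilon/T^5]^d .$$
Indeed, $W\subseteq V_0$ for large $C$. Moving from $a^*$ to a point of $W$ changes the height of $x$ by at most $\varepsilon/T^4=\sigma/T$, so by (iii) no point of $W$ is cut off. In particular, the sampling in step 1 takes polynomial time.

Given that the earlier rounds were good, each of the three conditions fails with probability at most $1/(300m)$. For (i) this follows from the Vapnik–Chervonenkis theorem. The failure of (ii) is an invariant event of unconditional probability $\lesssim d/\sqrt T$, by Markov's inequality and (1). Condition (iii) fails with probability at most $(2L\sigma/T)/(\sigma/(8L))=16L^2/T$, by Lemma 1. So all rounds are good with probability at least $0.99$. Assume that they are.

Consider a round in which $V$ has diameter at least $\varepsilon/T$. By (ii), the range of $a\cdot\tilde x$ on $V$ has length $\ell\ge\varepsilon/T^2$. For $a$ uniform in $V$, the density of $a\cdot\tilde x$ is at most $d/\ell$. This holds because $V$ contains the two cones that join any section $a\cdot\tilde x=\text{const}$ to points where $a\cdot\tilde x$ is smallest and largest.

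By (i), each side of the hyperplane $a\cdot\tilde x=\mu(\tilde x)$ has relative volume at most $1/2+1/(4m)$. Since $|x^1-\mu(\tilde x)|\le\sigma$, step 3 multiplies the volume by at most
$$\frac12+\frac1{4m}+\frac{d\sigma}{\ell}\le\frac12+\frac1{4m}+\frac dT\le\frac12\Big(1+\frac1m\Big).$$
If this happened in all $m$ rounds, the final volume would be less than $3\cdot2^{-m}<(\varepsilon/T^5)^d$. That is impossible, as $V$ contains $W$. So the final $V$ has diameter less than $\varepsilon/T$, and by Lemma 3(a) each of its points has error at most $\varepsilon$.

The expected number of bags drawn is at most $8Lm/\sigma$, which gives the time bound. □

Now we combine the three stages.

**Theorem 8.** *For every $r$ and $\Lambda$ there is an active learner with the following property. For every $\Lambda$-smooth distribution of $r$-bags in $\mathbf R^d$ and every $\Lambda$-exposed target, it outputs a halfspace of error at most $\varepsilon$ with probability at least $0.9$. It requests at most*
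$$d\log\frac1\varepsilon+O\Big(d\log\log\frac1\varepsilon\Big)+(r\Lambda)^{O(1)}\,d\log\Big(2\min\Big\{d,\frac1\varepsilon\Big\}\Big)$$
*labels. Its running time is at most*
$$(2d)^{\kappa}+\mathrm{poly}(d,r,\Lambda,\log(1/\varepsilon))/\varepsilon,$$
*where $\kappa$ depends only on $r$ and $\Lambda$. All other constants are absolute.*

*Proof.* Lemma 5 gives a point within distance $\alpha_0$ of $a^*$. If $\varepsilon\ge1/d$, use Lemma 6 to reach distance $\varepsilon/L^{O(1)}$, which suffices by Lemma 3(a). Otherwise use Lemma 6 to reach the distance $\alpha_1$ required in Lemma 7, and then apply that lemma. □

## 5 Large bags and independent instances

The term $(2d)^\kappa$ comes only from the search for $w_0$. We now show that whatever difficulty this search has is already present in passive learning.

**Theorem 9.** *Under the assumptions of Theorem 8, the term $(2d)^\kappa$ can be removed from the running time in each of the following cases.*

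*(a) The learner can evaluate $\nabla\ln p$. The label bound is unchanged.*

*(b) The learner can evaluate a function $H:\mathbf R^{dr}\to\{-1,1\}$ of error at most $d^{-2}(r\Lambda)^{-C}$, where $C$ is an absolute constant. The function need not come from a halfspace.*

*Consequently, consider any family of $\Lambda$-smooth distributions with $\Lambda$-exposed targets, where $d$, $r$ and $\Lambda$ may vary. It has a passive learner with running time $\mathrm{poly}(d,r,\Lambda,1/\varepsilon)$ if and only if it has an active learner with such a running time that requests*
$$d\log(1/\varepsilon)+O(d\log\log(1/\varepsilon))+\mathrm{poly}(d,r,\Lambda)$$
*labels.*

*Proof.* It is enough to estimate $2\rho_0w$ with error $\lesssim\gamma$, for the $\gamma$ of Lemma 5. The rest of that proof is unchanged. In case (a), use $S$ in place of $S'$.

In case (b), let $\tau=\gamma^2/d$, and choose $C$ so that $H$ has error at most $\tau^2$. Let $e_i$ be the $i$th unit vector, and let $\pi(s)$ be the probability that $H$ mislabels $B+se_i$. By (2) and the Cauchy–Schwarz inequality, $|\pi'|\le L\sqrt\pi$. Hence $\sqrt{\pi(\tau)}\le\tau+L\tau/2\le L\tau$. It follows that
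$$\frac{\mathbf E[H(B+\tau e_i)-H(B)]}{\tau}=\frac{\mathbf E[y(B+\tau e_i)-y(B)]}{\tau}+O(L^2\tau)=2\rho_0w_i+O(L^2\sqrt\tau).$$
The second step uses the continuity bound of Lemma 1 for the density of $f$. Polynomially many unlabeled bags estimate the left side to within $\sqrt\tau$ for every $i$, with probability $0.999$. The resulting vector is within $O(L^2\sqrt{d\tau})=O(L^2\gamma)$ of $2\rho_0w$.

A passive learner supplies $H$ with probability $0.99$ from $\mathrm{poly}(d,r,\Lambda)$ labels. Conversely, an active learner becomes a passive one if every bag is given with its label. □

Halfspaces are efficiently learnable with random classification noise [4, 9], and therefore from bags of independent, identically distributed instances [5]. So for smooth bags of this kind, with an exposed target, the optimal leading term is attained in time polynomial in $d$, $r$, $\Lambda$ and $1/\varepsilon$.

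For independent instances one can also dispense with smoothness, and carry over any active learner for single instances.

**Theorem 10.** *Let the instances of a bag be drawn independently from an arbitrary distribution $D$. Let $q>0$ be a known lower bound on the probability of a negative bag. Suppose that an active learner $\mathcal A$ for single instances reaches any error $\varepsilon$, for this $D$ and this target, with probability $0.99$ in time $\mathrm{poly}(d,1/\varepsilon)$. Let $Q(\varepsilon)$ be a known bound on its number of labels, with $1\le Q(\varepsilon)\le\mathrm{poly}(d,1/\varepsilon)$. Put*
$$Q_1=Q(\varepsilon/r),\qquad Q_2=Q\big(q/(200rQ_1)\big).$$
*Then error $\varepsilon$ on bags can be reached with probability $0.9$ in time $\mathrm{poly}(d,r,1/q,1/\varepsilon)$, using $Q_1+\mathrm{poly}(d,r,1/q,Q_2)$ bag labels.*

*Proof.* We claim that a classifier $g$ of instances with error at most $\alpha=q/(200rn)$ lets us simulate a run of $\mathcal A$ with $n$ labels, with failure probability at most $0.01$. Accept a bag if $g$ is negative on $x_2,\dots,x_r$, and pass $x_1$ to $\mathcal A$. If $\mathcal A$ asks for the label of $x_1$, answer with the label of the bag.

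Let $\nu$ be the probability of a negative instance, so that $\nu\ge\nu^r\ge q$. Then $g$ is negative with probability at least $\nu(1-1/(2r))$. So a bag is accepted with probability at least $q/2$. In an accepted bag, each of $x_2,\dots,x_r$ is positive with probability at most $2\alpha/q$.

The instances passed to $\mathcal A$ are independent samples from $D$, and they are independent of the other instances. Consider the run in which all answers are correct. Its requests do not depend on those other instances. So with probability at least $1-2\alpha rn/q=0.99$, none of the requested bags has a positive instance among $x_2,\dots,x_r$. The simulation then coincides with this run, which proves the claim.

As noted in [5], the first instance of a bag, together with the bag label, is an example with one-sided noise. The noise rate is at most $1-q$. Halfspaces can be learned to any error $\alpha$ from such examples in time $\mathrm{poly}(d,1/q,1/\alpha)$ [4, 5, 9].

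Use this to reach instance error $q/(200rQ_2)$. Apply the claim once to reach $q/(200rQ_1)$, and once more to reach $\varepsilon/r$. The OR of the final classifier over a bag has error at most $\varepsilon$, and the total failure probability is at most $0.05$. □

For example, $\mathcal A$ can be the mellow algorithm, which needs only linear programming for single instances. If $\theta\ge2$ is a known bound on the disagreement coefficient of the target under $D$, then Hanneke's analysis [16] gives
$$Q(\varepsilon)=O\big(\theta\,(d\log\theta+\log\log(1/\varepsilon))\log(1/\varepsilon)\big).$$
Beyond $Q(\varepsilon/r)$, bags then cost only an additive term polynomial in $d$, $r$, $1/q$, $\theta$ and $\log\log(1/\varepsilon)$.

## 6 Further remarks and open problems

For fixed $r$ and $\Lambda$, Theorems 4 and 8 show that neither the ambiguity of bag labels nor the hardness of hypothesis finding affects the leading term $d\log(1/\varepsilon)$. The two bounds differ by $O(d\log(d\log(1/\varepsilon)))$. Can this be reduced to $O(d)$?

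The exponent $\kappa$ comes from a polynomial approximation that we have not tried to optimize. For dependent bags with an unknown density, we do not obtain a running time polynomial in $r$ and $\Lambda$. By Theorem 9, whether such a running time is possible is a question about passive learning alone.

Our definition of smoothness excludes densities with jumps, such as the uniform density on a convex body. Theorem 10 allows these when the instances are independent, but the dependent case is not covered. It would also be interesting to determine the optimal leading constant when the bag labels are noisy.
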